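\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Vdm}{Vdm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\detp}{\det\nolimits_+}

\title{Conditions for the Global Optimality of Lift and Projection on Gaussian Least Squares Inverse Eigenvalue Problems}
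\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lift and Projection (LP) method fits the eigenvalues of a symmetric matrix in an affine subspace to prescribed values. Bloor Riley, Webb and Baker showed that it is a Riemannian gradient descent. We ask when it reaches a global minimum. We take Gaussian basis matrices whose number is a fixed fraction $\alpha$ of $n(n+1)/2$, and prescribe all $n$ eigenvalues, with a non-degenerate limiting distribution. If this distribution satisfies one explicit inequality, then with high probability every local minimiser has asymptotically optimal residual, which we compute. Outside a critical case, either there is then no exact solution or every local minimiser is one. For distinct prescribed eigenvalues, LP converges linearly to a local minimiser from almost every initial guess. For example, in a linear family it finds a matrix with eigenvalues $1,\dots,n$ when $\alpha>0.7508\ldots$, and below this value none exists, with high probability. Without the inequality we still exclude spurious local minimisers once $\alpha$ exceeds an explicit number less than one. For linear families, the inequality is necessary for our residual formula wherever that formula is positive.
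\end{abstract}

\section{Introduction}

Consider the family of real symmetric $n\times n$ matrices
\[
A(x)=A_0+\sum_{i=1}^{\ell}x_iA_i,\qquad x\in\R^\ell,
\]
and write $\lambda(X)$ for the vector of eigenvalues of $X$ in increasing order. We study the least squares inverse eigenvalue problem with complete spectral data.

\begin{problem}\label{prob}
Given $\lambda_1^*\le\dots\le\lambda_n^*$, minimise
\[
F(x)=\frac12\sum_{i=1}^n\bigl(\lambda_i(A(x))-\lambda_i^*\bigr)^2 .
\]
\end{problem}

We measure the fit by the root mean square residual $\varrho=(2F/n)^{1/2}$, and call $x$ an \emph{exact solution} if $\varrho(x)=0$.

The Lift and Projection (LP) method of Chen and Chu \cite{CC} is recalled in Algorithm~\ref{alg}. Bloor Riley, Webb and Baker \cite{BWB} identified its step as $-B^{-1}\nabla F$, where $B$ is the Gram matrix of $A_1,\dots,A_\ell$. They showed that $B$ dominates the Hessian of $F$, so that the method descends strictly away from stationary points. Near a transversal exact solution it converges linearly \cite{LM}. Since $F$ is not convex, these results leave open the question a user of the method has to answer. If the iteration stops with a positive residual, does the family contain no better matrix, or has the method become trapped?

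\begin{algorithm}
\caption{Lift and Projection \cite{CC}}\label{alg}
\begin{algorithmic}
\State \textbf{given} $x^0\in\R^\ell$
\For{$j=0,1,2,\dots$}
\State Diagonalise $A(x^j)=Q\operatorname{diag}\bigl(\lambda(A(x^j))\bigr)Q^T$
\State Lift: $Z_j=Q\operatorname{diag}(\lambda^*)Q^T$
\State Project: $x^{j+1}=\arg\min_x\|A(x)-Z_j\|_F$
\EndFor
\end{algorithmic}
\end{algorithm}

We answer this question for a large class of random problems. Let $\cE$ be the space of symmetric matrices, of dimension $N=n(n+1)/2$, with inner product $\langle X,Y\rangle=\Tr(XY)/n$. We identify $v\in\R^n$ with the step function on $(0,1)$ that equals $v_i$ on the $i$th of $n$ equal intervals, so that $\|v\|^2=\sum v_i^2/n$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $A_0=\sigma G_0$ and $A_i=G_i$ for $i\ge1$. Here $\sigma\ge0$ is fixed and the $G_i$ are independent centred Gaussian vectors in $\cE$ with covariance $I/N$, that is, GOE matrices. Also $\ell/N\to\alpha\in(0,1)$ as $n\to\infty$.
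\item[(A2)] $\lambda^*$ converges in $L^2(0,1)$ to a non-constant function $z$.
\end{itemize}
Thus $z$ is the quantile function of the limiting spectrum. We put
\[
k=N-\ell,\qquad \kappa=1-\alpha,\qquad h=\sigma\sqrt\alpha .
\]
``With high probability'' means with probability tending to one as $n\to\infty$.

Let $\gamma$ be the quantile function of the semicircle law on $[-2,2]$, so $\|\gamma\|=1$. For a function $v$ write $\Delta v(s,t)=v(t)-v(s)$, and let $\av$ denote the average over $0<s<t<1$. With $\eta=\Delta z/\Delta\gamma$, define
\[
m_2=\|z\|^2,\qquad a=\av\eta,\qquad b=(\av\sqrt\eta\,)^2,\qquad D=\av\eta^2 .
\]
Then $0<b\le a=\langle z,\gamma\rangle\le\sqrt{m_2}$, by \eqref{stein} below, and $D$ may be infinite. Set
\[
a_*=\max\Bigl\{b,\ a\min\Bigl(1,\sqrt{(m_2+h^2)/D}\Bigr)\Bigr\}\in(0,a].
\]
Finally, let $R(s)$ be the distance in the plane from the point $(s,\sqrt{m_2-s^2})$ to the region
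\[
\mathcal H=\Bigl\{(y_1,y_2):y_1\ge\sqrt{\kappa\,(y_1^2+y_2^2+h^2)}\Bigr\}.
\]
For a linear family, $\sigma=0$, this is $R(s)=\max\{0,\sqrt{\kappa(m_2-s^2)}-s\sqrt\alpha\}$.

Our main result, proved in Sections~\ref{sec:count} and~\ref{sec:opt}, controls all the local minimisers at once.

\begin{theorem}\label{thm:land}
Assume (A1) and (A2), and let $\epsilon>0$. With high probability:
\begin{itemize}
\item[(i)] $\varrho(x)\ge R(a)-\epsilon$ for every $x$;
\item[(ii)] $\varrho(x)\le R(a_*)+\epsilon$ for every local minimiser $x$ of $F$;
\item[(iii)] if $a_*^2>\kappa(m_2+h^2)$, every local minimiser of $F$ is an exact solution.
\end{itemize}
\end{theorem}

Since $a_*\ge b>0$, part (iii) applies to every $z$ and $\sigma$ when $\alpha$ is close enough to one. In Section~\ref{sec:conv} we pass from the landscape to the algorithm.

\begin{theorem}\label{thm:conv}
Assume (A1) and (A2), and suppose that $\lambda_i^*\ne\lambda_j^*$ for at least $\ell$ pairs $i<j$. For all large $n$, almost surely, the LP iterates converge R-linearly to a local minimiser of $F$ for Lebesgue almost every $x^0$.
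\end{theorem}

The condition on pairs holds for large $n$ if the prescribed eigenvalues are distinct or $z$ is strictly increasing. The two bounds in Theorem~\ref{thm:land} coincide when
\begin{equation}\label{cond}
D\le m_2+\alpha\sigma^2,
\end{equation}
because then $a_*=a$. This gives the following.

\begin{corollary}\label{cor}
Under \eqref{cond} and the hypotheses of Theorem~\ref{thm:conv}, the following hold with high probability. From almost every initial guess, LP converges to a point whose residual is within $\epsilon$ of both $R(a)$ and the global minimum. If $a^2>\kappa(m_2+h^2)$, this point is an exact solution. If $a^2<\kappa(m_2+h^2)$, there is no exact solution.
\end{corollary}

To interpret \eqref{cond}, expand $z=\sum_j a_jU_j(\gamma)$ in the orthonormal Chebyshev polynomials of the semicircle law. The condition becomes $\sum_{j\ge2}(j-1)a_j^2\le a_0^2+\alpha\sigma^2$. It therefore holds for any spectrum with $D<\infty$ once its mean $a_0$ or the offset $\sigma$ is large enough. If $a_0=\sigma=0$, it holds only for semicircular spectra. For linear families it cannot be weakened in the formula for the residual.

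\begin{theorem}\label{thm:sharp}
Assume (A1) and (A2) with $\sigma=0$, and suppose that $R(a)>0$ and $D>m_2$. Then there is $\delta>0$ such that $\min_x\varrho(x)\ge R(a)+\delta$ with high probability.
\end{theorem}

Random inverse eigenvalue problems were considered by Candogan, Soh and Chandrasekaran \cite{CSC}. Their convex relaxation recovers a planted solution when the number of Gaussian constraints is within about $\log n$ of $N$. In the regime $\ell\asymp n^2$ there are results on signed sums of GOE matrices with small norm \cite{Mai,CE}, and sharp thresholds for ellipsoid fitting \cite{dlC,KS,MW}. There the spectrum is only required to lie in a convex set.

Counting critical points by the Kac--Rice formula, and showing in this way that a random landscape becomes trivial, are ideas from the theory of spherical spin glasses \cite{ABC,FLD,BCNS}. Random least squares problems on a sphere are studied in \cite{FT,MS}, and $R(a)$ is an analogue of the replica symmetric value in \cite{MS}. The inequality $\sum p_i^2\le\sum p_i$ used below plays the role of Plefka's condition \cite{Ple}. Part (i) of Theorem~\ref{thm:land} is a direct application of Gordon's theorem \cite{Gor}, and Theorem~\ref{thm:conv} adapts the arguments of \cite{ABRS,Lee}.

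The main work is in parts (ii) and (iii). The expected number of local minimisers is governed by a variational problem over entire spectra. We show that positivity of the Hessian allows the spectrum to be extrapolated away from the target while remaining ordered. The Hessian determinant and the Vandermonde determinant then combine into the logarithmic energy of the extrapolated spectrum, which we bound by a sharp elementary inequality.

\section{Lift and Projection}\label{sec:LP}

Let $L=\operatorname{span}(A_1,\dots,A_\ell)$, a uniformly distributed subspace of dimension $\ell$, and let $\cA=A_0+L$. Let $\cO$ be the manifold of matrices with spectrum $\lambda^*$. Its normal space at $Z$ consists of the symmetric matrices commuting with $Z$. By the Hoffman--Wielandt inequality,
\[
\varrho(X)=\|\lambda(X)-\lambda^*\|=\dist(X,\cO),
\]
and LP is the method of alternating projections between $\cO$ and $\cA$. From now on we work with $X=A(x)$ in place of $x$, and take $n$ large. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $K|_V$ for the compression of an operator $K$ to $V$.

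\subsection{Stationary Points}

Suppose that $X\notin\cO$ has simple spectrum $\lambda$, and put $y=(\lambda-\lambda^*)/\varrho$. Work in an eigenbasis of $X$. The gradient of $\varrho^2/2$ on $\cE$ is $\varrho Y$, where $Y=\operatorname{diag}(y)$ is a unit vector. By first order perturbation theory, the Hessian $H$ fixes diagonal matrices and multiplies the $(i,j)$ entry by
\begin{equation}\label{hess}
1-\frac{\lambda_j^*-\lambda_i^*}{\lambda_j-\lambda_i}=\varrho\,\frac{y_j-y_i}{\lambda_j-\lambda_i}.
\end{equation}
In particular $H\preceq I$. This is the inequality $H_F\preceq B$ of \cite{BWB}.

Call $(X,Z)\in\cA\times\cO$ a \emph{stationary pair} if $XZ=ZX$ and $X-Z\perp L$.

\begin{lemma}\label{lem:ties}
Almost surely, every stationary pair with $X\neq Z$ and $X\ne0$ has $X$ with simple spectrum. Moreover, every local minimiser of $\varrho$ on $\cA$ with $\varrho>0$ has simple spectrum.
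\end{lemma}

\begin{proof}
The commutant of $Z\in\cO$ has dimension $N-\dim\cO$ and contains matrices with simple spectrum. So the commuting pairs $(X,Z)$ in which $X$ has a repeated eigenvalue form a semialgebraic set of dimension at most $N-1$.

Let $\sigma>0$. For $X\ne Z$, the subspaces $L\perp X-Z$ form a manifold of dimension $\ell(k-1)$. Hence the affine spaces $X+L$ that arise form a set of dimension at most $(\ell+1)k-1$. The law of $\cA$ has a density on a manifold of dimension $(\ell+1)k$, so it avoids this set.

Let $\sigma=0$. Then $\langle X,X-Z\rangle=0$, which determines the scale of $X\neq0$. The dimension of the set of pairs therefore drops to at most $N-2$. The subspaces with $X\in L\perp X-Z$ form a manifold of dimension $(\ell-1)(k-1)$. The total is at most $\ell k-1$, less than the dimension of the Grassmannian.

Now let $X$ be a local minimiser and $Z$ any nearest point of $\cO$. Then $X$ also minimises $\|\cdot-Z\|$ locally on $\cA$, so $(X,Z)$ is a stationary pair. If $X=0$, this would give $\cO\perp L$, which has probability zero.
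\end{proof}

\subsection{The Semicircle Law}

We use the classical value $\av\log\Delta\gamma=-1/4$, and the identity
\begin{equation}\label{stein}
\av\frac{\Delta v}{\Delta\gamma}=\langle v,\gamma\rangle\qquad\text{for nondecreasing }v\in L^2(0,1).
\end{equation}
To check it, note that $\langle v,\gamma\rangle=\frac12\av(\Delta v\,\Delta\gamma)$. By Tonelli's theorem it is enough to take $v=\mathbf 1_{\{\gamma>t\}}$. That case follows from antisymmetry and the formula $\mathrm{p.v.}\!\int(s-s')^{-1}d\mu_{\rm sc}(s')=s/2$ for $|s|<2$.

Let $\Vdm(v)=\prod_{i<j}(v_j-v_i)$, and let $\mathcal Z_n$ be its integral over the increasing unit vectors of $\R^n$. Let $\omega_j$ be the area of the unit sphere in $\R^j$. Weyl's formula, Mehta's integral \cite{AGZ} and Stirling's formula give
\begin{equation}\label{weyl}
\int_{\cE}f(\lambda(X))\,dX=\frac{\omega_N}{\mathcal Z_n}\int_{\lambda_1<\dots<\lambda_n}f(\lambda)\Vdm(\lambda)\,d\lambda,\qquad \mathcal Z_n=e^{-N/4+o(N)} .
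\end{equation}

\begin{lemma}\label{lem:gordon}
For each small $\epsilon>0$, with high probability every $X\in\cA$ satisfies
\[
\langle\lambda(X),\gamma\rangle\ge(\sqrt\kappa-\epsilon)\sqrt{\|X\|^2+h^2}.
\]
\end{lemma}

\begin{proof}
Let $N\chi^2$ be an independent chi-squared variable with $\ell+1$ degrees of freedom, so $\chi\to\sqrt\alpha$ in probability. The span of $(G_0,\chi),(G_1,0),\dots,(G_\ell,0)$ is a uniform subspace of codimension $k$ in $\cE\oplus\R$. Indeed, it is the range of a Gaussian matrix whose columns have been rotated to put its last row on the first axis. It contains $(X,\sigma\chi)$ for every $X\in\cA$.

Gordon's theorem \cite{Gor} states that such a subspace misses a closed subset $S$ of the unit sphere with probability tending to one, provided that $\sqrt k-\E\sup_{s\in S}\langle g,s\rangle\to\infty$ for a standard Gaussian vector $g$. Let $S$ be the set of unit vectors $(X,t)$ with $\langle\lambda(X),\gamma\rangle\le\sqrt\kappa-\epsilon/2$. On $S$, a GOE matrix $G$ satisfies
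\[
\langle G,X\rangle\le\langle\lambda(G),\lambda(X)\rangle\le\sqrt\kappa-\epsilon/2+\|\lambda(G)-\gamma\| .
\]
By Wigner's theorem and convergence of second moments, $\E\|\lambda(G)-\gamma\|\to0$. The expected supremum is thus at most $(\sqrt\kappa-\epsilon/2+o(1))\sqrt N$, as required.
\end{proof}

\section{Counting Local Minimisers}\label{sec:count}

\subsection{The Kac--Rice Formula}

We treat linear and affine families together by adding one coordinate to the spectrum. On $L^2(0,1)\oplus\R$, the symbols $\Delta$ and $\Vdm$ ignore the last coordinate, and $\gamma$ stands for $(\gamma,0)$. Write $\detp K=\det K$ if $K\succeq0$, and $\detp K=0$ otherwise.

\begin{definition}\label{def}
Let $\lambda\ne\lambda^*$ be strictly increasing, with $\varrho$ and $y$ as above, and put $\xi=\langle\lambda,y\rangle$. We call $\lambda$ \emph{admissible} if $|\xi|\le2\sigma$. Let $h_n=\sigma\sqrt{(\ell-2)/N}$, and read $\xi/h_n$ as $0$ if $\sigma=0$. For admissible $\lambda$, define orthonormal vectors $u,v$, numbers $\tau_1,\tau_2>0$, an angle $\beta\in(0,\pi/2)$ and a height $h'$ by
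\[
\tau_1u=(\lambda,h_n),\quad \tau_2v=(y,-\xi/h_n),\quad \tan\beta=\frac{\varrho\tau_2}{\tau_1},\quad h'=h_n+\frac{\varrho\xi}{h_n}.
\]
Let $K$ be the diagonal matrix of order $N-2$ with entries $(v_j-v_i)/(u_j-u_i)$ for $i<j\le n$, and $\cot\beta$ repeated $n-2$ times. The \emph{weight} of $\lambda$ is
\[
W(\lambda)=\binom N\ell^{1/2}e^{N/4}\Vdm(u)\,(\sin\beta)^{n-2}\;\E\detp(K|_V),
\]
where $V$ is a uniform subspace of $\R^{N-2}$ of dimension $\ell-1$.
\end{definition}

Since $(\lambda^*,h')=\tau_1u-\varrho\tau_2v$, we have
\begin{equation}\label{frame}
\zeta:=\frac{(\lambda^*,h')}{\|(\lambda^*,h')\|}=u\cos\beta-v\sin\beta,\qquad
\|(\lambda^*,h')\|^2\sin^2\beta=\varrho^2+(h'-h_n)^2 .
\end{equation}
Also $\varrho=\xi-\langle\lambda^*,y\rangle$. Hence $\varrho$, $\xi/h_n$, $\tau_2$ and $h'$ are bounded on admissible vectors, uniformly in $n$. By \eqref{hess}, the restriction of $H$ to $\{X,Y\}^\perp$ has matrix $K\tan\beta$.

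At a stationary point we have $Y\perp L$, so $\xi=\langle X,Y\rangle=\langle A_0,Y\rangle$. With high probability $\|A_0\|\le2\sigma$. By Lemma~\ref{lem:ties}, all local minimisers with $\varrho>0$ then have admissible spectra.

\begin{lemma}\label{lem:KR}
For any Borel set $\Lambda$ of admissible vectors, the expected number of local minimisers with spectrum in $\Lambda$ is at most $e^{o(N)}\sup_\Lambda W$, uniformly in $\Lambda$. Moreover, almost surely $H|_L$ is nonsingular at every stationary point with simple spectrum and $\varrho>0$.
\end{lemma}

\begin{proof}
We use $\operatorname{vol}\mathrm{Gr}(\ell,N)=\prod_{j\le N}\omega_j\big/\bigl(\prod_{j\le\ell}\omega_j\prod_{j\le k}\omega_j\bigr)$.

\emph{The case $\sigma>0$.} Consider the manifold of pairs $(X,L)$ such that $X\notin\cO$ has simple spectrum and $L\perp Y(X)$. The stationary points on $\cA$ are the preimages of $(L,P_{L^\perp}A_0)$ under the map $(X,L)\mapsto(L,P_{L^\perp}X)$. A tangent vector is a pair $(\dot X,\Gamma)$, with $\Gamma:L\to L^\perp$ linear, subject to
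\[
\Gamma^TY=-\varrho^{-1}P_LH\dot X .
\]
The part of $\Gamma$ with values orthogonal to $Y$ is free. The differential sends $(\dot X,\Gamma)$ to $(\Gamma,P_{L^\perp}\dot X-\Gamma P_LX)$, so the Jacobian is $\varrho^{-\ell}|\det H|_L|$. Sard's theorem gives the nonsingularity statement.

By the area formula and \eqref{weyl}, the expected number is
\begin{equation}\label{KR}
\frac{\omega_k}{\mathcal Z_n}\int_\Lambda\Vdm(\lambda)\,\varrho^{-\ell}\,\E\bigl[\phi(P_{L^\perp}X)\detp(H|_L)\bigr]\,d\lambda .
\end{equation}
Here $L$ is uniform in $Y^\perp$, and $\phi(S)=(N/2\pi\sigma^2)^{k/2}\exp(-N\|S\|^2/2\sigma^2)$ is the density of $P_{L^\perp}A_0$.

For almost every $\lambda$, the matrices $X$ and $Y$ are linearly independent. We have
\[
\|P_{L^\perp}X\|^2=\xi^2+(\|\lambda\|^2-\xi^2)\,t,\qquad t\sim\mathrm{Beta}\bigl(\tfrac{k-1}2,\tfrac\ell2\bigr).
\]
By invariance under rotations fixing $X$ and $Y$, the space $V=L\cap X^\perp$ is uniform in $\{X,Y\}^\perp$ and independent of $t$. Fischer's inequality and $H\preceq I$ give
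\begin{equation}\label{fischer}
\detp(H|_L)\le\detp(H|_V)=(\varrho\tau_2/\tau_1)^{\ell-1}\detp(K|_V).
\end{equation}

Next we bound $\E\phi$. The inequality $s\le e^{s-1}$, with $\tau_2^2=1+\xi^2/h_n^2$, gives
\[
\bigl((1-t)\tau_2^2\bigr)^{(\ell-2)/2}\le\exp\Bigl(\frac N{2\sigma^2}\bigl(\xi^2-t(h_n^2+\xi^2)\bigr)\Bigr).
\]
Insert this in the beta density. The exponentials combine to $\exp(-Nt\tau_1^2/2\sigma^2)$, and extending the integral to $0<t<\infty$ yields
\begin{equation}\label{density}
\omega_k\,\E\phi(P_{L^\perp}X)\le\frac{2\,\Gamma(\frac{N-1}2)}{\Gamma(\frac k2)\Gamma(\frac\ell2)}\Bigl(\frac N{2\sigma^2}\Bigr)^{1/2}\tau_1^{-(k-1)}\tau_2^{-(\ell-2)} .
\end{equation}
The ratio of gamma functions is $N^{O(1)}\binom N\ell^{1/2}$.

Now $\Vdm(\lambda)=\tau_1^{N-n}\Vdm(u)$, and in polar coordinates about $\lambda^*$ we have $d\lambda=\varrho^{n-1}d\xi\,dy$. So \eqref{fischer} and \eqref{density} bound \eqref{KR} by
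\[
e^{o(N)}\sup_\Lambda W\int_\Lambda\tau_2\Bigl(\frac{\varrho}{\tau_1\sin\beta}\Bigr)^{n-2}d\xi\,dy .
\]
By \eqref{frame}, $\varrho/\sin\beta$ is bounded. Also $\tau_1\ge\|\lambda\|\ge\|\lambda^*\|\sin\angle(y,\lambda^*)$. The integral of $\sin^{-(n-2)}\angle(y,\lambda^*)$ over the unit sphere is $\pi\omega_{n-1}$, and $|\xi|\le2\sigma$. The last integral is therefore $e^{O(n)}$.

\emph{The case $\sigma=0$.} Here $\beta$ is the angle between $\lambda$ and $\lambda^*$. A stationary point is determined by $U=X/\|X\|$, through $X=\|\lambda^*\|\cos\beta\;U$. Consider the pairs $(U,L)$ with $U\in L\perp Y$, and the map $(U,L)\mapsto L$. With $V=L\cap U^\perp$, tangent vectors satisfy
\[
\Gamma U=P_{L^\perp}\dot U,\qquad P_V\Gamma^TY=-K|_V\,P_V\dot U+(\text{terms in }P_{L^\perp}\dot U),
\]
and the rest of $\Gamma$ is free. The Jacobian is therefore $|\det K|_V|$. Since $H|_L=1\oplus(\tan\beta)K|_V$, Sard's theorem again gives nonsingularity. The expected number is
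\[
\frac{\omega_\ell\,\omega_k}{\omega_{N-1}\mathcal Z_n}\int\Vdm(u)\,\E\detp(K|_V)\,du ,
\]
taken over the directions $u$ of vectors in $\Lambda$. The result follows because $\omega_\ell\omega_k/\omega_{N-1}=N^{O(1)}\binom N\ell^{1/2}$ and $\int(\sin\beta)^{-(n-2)}du\le\pi\omega_{n-1}$.
\end{proof}

\subsection{Random Compressions}

The entries of $K$ are unbounded and may have either sign. The next two lemmas need no bound on them.

\begin{lemma}\label{lem:det}
Let $K$ be real diagonal of order $M$, let $V$ be a uniform subspace of dimension $d$, and let $c>0$. Then
\[
\bigl(\E\det(K|_V)^2\bigr)^{1/2}\le(d+2)\binom Md^{-1}c^{-d}\max_{s\in\mathbb C,\,|s|=c}|\det(I+sK)| .
\]
If $I+cK\succ0$ and the numbers $p_i=(1+cK_{ii})^{-1}$ satisfy $\sum p_i^2\le\sum p_i$, the maximum is $\det(I+cK)$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian $M\times d$ matrix with range $V$. Then $\det(G^TKG)=\det(K|_V)\det(G^TG)$, and the two factors are independent. As $\E\det(G^TG)=d!\binom Md$, we get
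\[
(d!)^2\binom Md^2\,\E\det(K|_V)^2\le\E\det(G^TKG)^2 .
\]
By the Cauchy--Binet formula, $\det(G^TKG)=\sum_{|S|=d}K_S\det(G_S)^2$, where $K_S=\prod_{i\in S}K_{ii}$. Let $j=|S\setminus T|$. Applying Gram--Schmidt to the rows, with the common rows first, gives
\[
\E\det(G_S)^2\det(G_T)^2=(j!)^2\prod_{i=j+1}^d i(i+2)=(d!)^2(d+1)(d+2)\int_0^1t^j(1-t)\,dt .
\]
The sum $\sum_{S,T}K_SK_T\,t^{|S\setminus T|}$ is the coefficient of $s_1^ds_2^d$ in
\[
\prod_i\bigl(1+\sqrt t\,(s_1+s_2)K_{ii}+s_1s_2K_{ii}^2\bigr).
\]
If $|s_1|=|s_2|=c$ and $0\le t\le1$, there are $s_3,s_4$ of modulus $c$ with sum $\sqrt t\,(s_1+s_2)$ and product $s_1s_2$. The displayed product is then $\det(I+s_3K)\det(I+s_4K)$. Cauchy's estimate for the coefficient proves the first claim. For the second,
\[
\frac{|\det(I+ce^{\mathrm i\varphi}K)|^2}{\det(I+cK)^2}=\prod_i\bigl(1-2(1-\cos\varphi)(p_i-p_i^2)\bigr)\le\exp\Bigl(-2(1-\cos\varphi)\sum_i(p_i-p_i^2)\Bigr)\le1,
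\]
since each factor is nonnegative.
\end{proof}

Define $\psi_0\in(0,\pi/2)$ by $\cos^2\psi_0=\kappa$, and put $c_0=\tan\psi_0$.

\begin{lemma}\label{lem:psd}
Along a sequence $n\to\infty$, let $K$ be real diagonal of order $M=N-2$, and let $V$ be uniform of dimension $\ell-1$. Suppose that $\Prob(K|_V\succeq0)\ge e^{-CN}$ for a constant $C$. Then for large $n$ there are $c\in(0,c_0]$ and a diagonal matrix $\widetilde K$ such that:
\begin{itemize}
\item[(a)] $K\preceq\widetilde K\preceq\max(K,0)$, and $\widetilde K$ differs from $K$ in $o(N)$ entries;
\item[(b)] $I+c\widetilde K\succ0$, and $p_i=(1+c\widetilde K_{ii})^{-1}$ satisfy $\sum p_i^2\le\sum p_i$;
\item[(c)] either $c=c_0$ or $\sum p_i=(\kappa+o(1))N$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. We claim that, for large $n$, we can raise at most $\delta M$ negative entries of $K$ to nonpositive values so that either $\widetilde K\succeq0$ or
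\begin{equation}\label{q}
q(c):=M^{-1}\Tr(I+c\widetilde K)^{-1}\le\kappa+5\delta\quad\text{for some $c>0$ with }I+c\widetilde K\succ0 .
\end{equation}
The claim is unchanged by positive scaling of $K$, and in proving it we may pass to subsequences.

If at most $\delta M$ entries are negative, replace them by zero. Otherwise scale $K$ so that its $\lceil\delta M\rceil$th smallest entry is $-1$, and raise the smaller entries to $-1$. Let $K_1$, of order $M_1$, be formed from the entries of $\widetilde K$ that are at most $\delta^{-2}$. For $\delta\le c<1$, the other entries contribute at most $\delta$ to $q(c)$. If $M_1\le(\kappa+\delta)M$, then \eqref{q} holds with $c=\delta$.

Suppose that $M_1>(\kappa+\delta)M$. Then $V_1=V\cap\R^{M_1}$ is uniform in $\R^{M_1}$, and we may assume that $\dim V_1/M\to\alpha_1>0$. We may also assume that $M^{-1}$ times the counting measure of the entries of $K_1$ converges to a measure $\nu$ on $[-1,\delta^{-2}]$. It has mass $\kappa+\alpha_1$, and $\nu(\{-1\})\ge\delta$.

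Let $U$ be a uniform orthonormal frame spanning $V_1$. The Frobenius distance from $U^TK_1U$ to the positive semidefinite cone is a $2\delta^{-2}$-Lipschitz function of $U$. By concentration on the special orthogonal group \cite{Mec}, it differs from its mean by $t$ or more with probability at most $2\exp(-c_\delta Nt^2)$. It vanishes with probability at least $e^{-CN}$, so its mean is bounded.

Let $G$ be a standard Gaussian $M_1\times\dim V_1$ matrix with polar factor $U$. As $\|G\|_{\rm op}^2/M$ is bounded in probability, so is the distance from $G^TK_1G/M$ to the cone. Its limiting spectral law is therefore supported on $[0,\infty)$. By the Marchenko--Pastur theorem for real diagonal $K_1$ \cite{SB}, the limit $m(s)$ of $M^{-1}\Tr(G^TK_1G/M-s)^{-1}$ satisfies
\begin{equation}\label{MP}
\int\frac{d\nu(t)}{1+t\,m(s)}=\kappa-s\,m(s),\qquad\operatorname{Im}s>0 .
\end{equation}
The function $m$ extends continuously to $s<0$. There it is positive, and it tends to zero at $-\infty$. Equation \eqref{MP} persists while $m(s)<1$, and its left side is then at least $\delta/(1-m(s))$. By continuity, $m(s)<1$ for all $s<0$.

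At $c'=m(-\delta)$ we thus have $\int(1+c't)^{-1}d\nu\le\kappa+\delta$. Replacing $c'$ by $c=\max(c',\delta)$ multiplies the integral by at most $(1-\delta)^{-1}$. Hence $\limsup q(c)\le\kappa+4\delta$, which proves the claim.

Now let $\delta\to0$ sufficiently slowly with $n$. If $\widetilde K\succeq0$, take $c=c_0$. Otherwise let $c_*$ be the first point at which $q=\kappa+5\delta$, and take $c=\min(c_*,c_0)$. The function $q$ is convex and $q(0)=1$, so it is nonincreasing on $[0,c_*]$. Finally, $Mc\,q'(c)=\sum p_i^2-\sum p_i$.
\end{proof}

\subsection{The Extrapolated Spectrum}

Call a sequence of admissible vectors, of orders $n\to\infty$, \emph{persistent} if $\liminf N^{-1}\log W\ge0$. We give the quantities of Definition~\ref{def} and \eqref{frame} a subscript $n$. After passing to a subsequence, we always assume that
\[
\beta_n\to\beta,\qquad h'_n\to h',\qquad\varrho_n\to\varrho,\qquad\zeta_n\to\zeta=(z,h')/r,\qquad r=\sqrt{m_2+h'^2}.
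\]
Write $\KL(s\|t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$, and $J(w)=-\av\log(\Delta w/\Delta\gamma)$.

\begin{lemma}\label{lem:limit}
For a persistent sequence, either $\beta=0$ and $\kappa\ge\av\mathbf 1_{\{\Delta z>0\}}$, or the following holds along a subsequence. There is $\psi\in(0,\psi_0]$ such that $u_n\cos\psi+v_n\sin\psi$ converges weakly to a vector $w$ with
\[
\Delta w>0\ \text{a.e.},\qquad\|w\|\le1,\qquad\langle w,\zeta\rangle=\cos(\psi+\beta).
\]
Moreover, with
\[
p=\frac{\cos\psi}{\sin(\psi+\beta)}\Bigl(\sin\beta+\sin\psi\,\frac{\Delta\zeta}{\Delta w}\Bigr),
\]
we have
\begin{gather}
J(w)\le\tfrac12\KL(\kappa\|\cos^2\psi),\label{L1}\\
\av p^2\le\av p<\infty,\label{L2}\\
\psi=\psi_0\quad\text{or}\quad\av p=\kappa.\label{L3}
\end{gather}
\end{lemma}

\begin{proof}
By the inequality of arithmetic and geometric means,
\[
\Vdm(u_n)(\sin\beta_n)^{n-2}\prod_i(1+|K_{ii}|)\le2^n\prod_{\rm pairs}(\Delta u_n+|\Delta v_n|)\le e^{O(N)} .
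\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:det} with $c=1$ then give $W\le e^{O(N)}\Prob(K|_V\succeq0)^{1/2}$. So Lemma~\ref{lem:psd} applies. Write its constant as $c_n=\tan\psi_n$, and assume that $\psi_n\to\psi\in[0,\psi_0]$.

We regard quantities indexed by pairs $i<j$ as step functions on $\{s<t\}$, with value $1$ on the diagonal cells. Let $p_n$ be the function formed in this way from the numbers in Lemma~\ref{lem:psd}(b). The remaining $n-2$ numbers lie in $(0,1]$, so $\av p_n^2\le\av p_n+o(1)$. In particular $p_n$ is bounded in $L^2$. If $\psi<\psi_0$, then $\av p_n\to\kappa$.

Suppose that $\psi=0$. Since $\Delta\zeta_n\ge0$, every entry of $\widetilde K$ is at most $\cot\beta_n$. If $\beta>0$, this gives $p_n\ge1-o(1)$, contradicting $\kappa<1$. So $\beta=0$. Then $u_n\to\zeta$ and $c_nv_n\to0$ in $L^2$. On $\{\Delta z>0\}$, the lower bound $p_n\ge\Delta u_n/(\Delta u_n+c_n|\Delta v_n|)$ tends to $1$ in measure. This gives the first alternative.

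Suppose that $\psi>0$. Put
\[
w_n=u_n\cos\psi_n+v_n\sin\psi_n,\qquad g_n=\cos\psi_n\,\Delta u_n/p_n .
\]
We have $g_n=\Delta w_n$ for all but $o(N)$ pairs, and $0<g_n\le\Delta u_n+|\Delta v_n|$ for all pairs. Since $\detp(K|_V)\le|\det(\widetilde K|_V)|$, Lemma~\ref{lem:det} gives
\[
W\le e^{O(n)}\binom N\ell^{-1/2}e^{N/4}(\tan\psi_n)^{-\ell}(\cos\psi_n)^{-N}\prod_{\rm pairs}g_n .
\]
By persistence and Stirling's formula,
\begin{equation}\label{rate}
0\le\tfrac12\KL(\kappa\|\cos^2\psi)+\tfrac14+\liminf\av\log g_n .
\end{equation}

The vector $w_n$ has $o(n^2)$ inversions. Sorting moves each entry by at most the number of inversions that involve it, so it moves all but $o(n)$ entries by $o(n)$ places. By Helly's theorem, the sorted vectors converge almost everywhere along a subsequence to a nondecreasing function. Hence $w_n$ converges in measure to the same function. We may assume that the last coordinate converges too, and we call the limit $w$. As $\|w_n\|=1$, the convergence is also weak. This gives $\|w\|\le1$ and $\langle w,\zeta\rangle=\cos(\psi+\beta)$.

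Now $g_n\to\Delta w$ in measure, and the positive parts of $\log g_n$ are uniformly integrable. Fatou's lemma gives $\limsup\av\log g_n\le\av\log\Delta w$. Together with \eqref{rate}, this proves \eqref{L1} and shows that $\Delta w>0$ almost everywhere. Lastly,
\[
\sin(\psi_n+\beta_n)\,u_n=w_n\sin\beta_n+\zeta_n\sin\psi_n,
\]
so $p_n\to p$ in measure. The $L^2$ bound gives $\av p_n\to\av p$, which proves \eqref{L3}. Fatou's lemma proves \eqref{L2}.
\end{proof}

\section{Global Optimality}\label{sec:opt}

\subsection{Bounding the Residual}

We need to show that the constraint $\av p=\kappa$ makes $J(w)$ large. The next inequality does this. It is an equality when $t$ takes only the values $0$ and $1$, and $f=f_t$.

\begin{lemma}\label{lem:log}
Let $t\ge0$ and $f>0$ be random variables, let $0<q<1$, and let $0<f_0\le f_1$. Suppose that
\[
\E t=q,\qquad\E t^2\le q,\qquad\E(t/f)\le q/f_1,\qquad\E f\le qf_1+(1-q)f_0 .
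\]
Then $\E\log f\le q\log f_1+(1-q)\log f_0$.
\end{lemma}

\begin{proof}
By scaling, take $f_0=1$. Let $g(s)=1/s-1+\log s\ge0$. Define $G=\sqrt g$ on $(0,1]$ and $G=0$ on $[1,\infty)$. For $0<s<1$,
\[
g(s)=\int_1^{1/s}\frac{y-1}y\,dy\ge\frac{(1-s)^2}{2s},\qquad g'(s)=\frac{s-1}{s^2},\qquad g''(s)=\frac{2-s}{s^3}.
\]
Thus $2gg''\ge g'^2$, and $G$ is convex and nonincreasing. Jensen's inequality with the weight $t/q$ gives $\E[t\,G(1/f)]\ge q\,G(1/f_1)$. By the Cauchy--Schwarz inequality,
\[
q^2g(1/f_1)\le\E t^2\;\E G(1/f)^2\le q\,\E g(1/f).
\]
Therefore $\E\log f=\E f-1-\E g(1/f)\le q(f_1-1)-q\,g(1/f_1)=q\log f_1$.
\end{proof}

\begin{lemma}\label{lem:angle}
Every persistent sequence satisfies
\[
\cos(\psi_0+\beta)\ge\Theta(r):=\max\Bigl\{\frac br,\ \frac a{\max(r,\sqrt D)}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\hat\eta=\Delta\zeta/\Delta\gamma=\eta/r$, and $\hat a=a/r$, $\hat b=b/r$, $\hat D=D/r^2$. Thus $\hat b\le\hat a=\langle\zeta,\gamma\rangle\le1$. In the first alternative of Lemma~\ref{lem:limit}, the Cauchy--Schwarz inequality gives $\hat a^2\le\kappa\hat D$ and $\hat b\le\kappa\hat a$. Then $\Theta(r)\le\sqrt\kappa=\cos\psi_0$, as required.

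In the second alternative, let $f=\Delta w/\Delta\gamma$. By \eqref{stein}, $\av f=\langle w,\gamma\rangle\le1$. If $\psi=\psi_0$, then \eqref{L1} and Jensen's inequality give $\av f\ge1$. So $w=\gamma$, and $\cos(\psi_0+\beta)=\hat a\ge\Theta(r)$.

It remains to treat $\psi<\psi_0$. Put $\Psi=\psi+\beta$, and define $S>0$ by
\[
\kappa=\cos^2\psi-S\sin\psi\cos\psi .
\]
The equation $\av p=\kappa$ rearranges to
\begin{equation}\label{T}
\av(\hat\eta/f)=\cos\Psi-S\sin\Psi .
\end{equation}
The left side is positive, so $\Psi<\pi/2$. Set
\[
\theta=\cos^2\Psi,\qquad q=\cos^2\Psi-S\sin\Psi\cos\Psi .
\]
Then $0<q<\theta$, and \eqref{T} reads $\av(\hat\eta/f)=q/\sqrt\theta$. We now compare the angles $\psi$ and $\Psi$ in two ways.

First, the expression
\[
\frac{\cos^2\varphi-\cos^2(\varphi+\delta)}{\sin\varphi\cos\varphi}=\sin2\delta+(1-\cos2\delta)\cot2\varphi
\]
is nonincreasing in $\varphi\in(0,\pi/2)$. Take $\delta=\min(\psi_0-\psi,\pi/2-\Psi)$. The expression is at most $S$ at $\varphi=\psi$, and hence at $\varphi=\Psi$. This says that $q\le\cos^2(\Psi+\delta)$. As $q>0$, we must have $\Psi+\delta=\psi_0+\beta<\pi/2$, so
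\begin{equation}\label{qcos}
\sqrt q\le\cos(\psi_0+\beta).
\end{equation}

Second, Taylor's formula in $S$ gives, for $\psi\le\varphi\le\Psi$,
\[
\KL(\cos^2\varphi-S\sin\varphi\cos\varphi\,\|\cos^2\varphi)=\int_0^S\frac{(S-s)\,ds}{(1-s\tan\varphi)(1+s\cot\varphi)} .
\]
This increases with $\varphi$, so \eqref{L1} implies
\begin{equation}\label{Jq}
J(w)\le\tfrac12\KL(q\|\theta).
\end{equation}

By \eqref{qcos}, it is enough to show that $\sqrt q\ge\Theta(r)$. The Cauchy--Schwarz inequality gives
\[
\hat b\le\av(\hat\eta/f)\,\av f\le q/\sqrt\theta<\sqrt q .
\]
Suppose, for a contradiction, that $q<\hat a^2$ and $q\hat D<\hat a^2$. Put
\[
t=\frac{q\hat\eta}{\hat a},\qquad f_1=\frac{\hat a\sqrt\theta}q>1,\qquad f_0=\frac{\sqrt{(1-\hat a^2)(1-\theta)}}{1-q}<1 .
\]
Then $\av t=q$, $\av t^2\le q$ and $\av(t/f)=q/f_1$. Splitting $w$ and $\gamma$ into components along and orthogonal to $\zeta$ gives
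\[
\av f=\langle w,\gamma\rangle\le\hat a\sqrt\theta+\sqrt{(1-\hat a^2)(1-\theta)}=qf_1+(1-q)f_0 .
\]
Apply Lemma~\ref{lem:log}, taking a limit $f_0\downarrow0$ if $\hat a=1$. We obtain
\[
J(w)\ge-q\log f_1-(1-q)\log f_0=\tfrac12\KL(q\|\theta)+\tfrac12\KL(q\|\hat a^2).
\]
The last term is positive, which contradicts \eqref{Jq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
For (i), we may assume that $\|X\|$ is bounded, since otherwise the residual is large. The map $v\mapsto(\langle v,\gamma\rangle,\|v-\langle v,\gamma\rangle\gamma\|)$ is $1$-Lipschitz and sends $z$ to $(a,\sqrt{m_2-a^2})$. By Lemma~\ref{lem:gordon} it sends $\lambda(X)$ to within $o(1)$ of $\mathcal H$, uniformly in $X$. This proves (i).

Next we show that every persistent sequence has $\varrho\le R(a_*)$. Let
\[
\mathcal C=\{y\in\R^3:y_1\ge\sqrt\kappa\,|y|\}.
\]
This is the circular cone of half-angle $\psi_0$, and its section at height $h$ is $\mathcal H$. Put
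\[
r_0=\sqrt{m_2+h^2},\qquad h''=\max(|h'|,h),\qquad y=\bigl(a_*,\sqrt{m_2-a_*^2},\,h''\bigr),
\]
so that $|y|=\max(r,r_0)$. The function $\Theta(r)$ is nonincreasing, $r\Theta(r)$ is nondecreasing, and $r_0\Theta(r_0)=a_*$. Lemma~\ref{lem:angle} therefore gives
\[
\cos(\psi_0+\beta)\ge\Theta(|y|)\ge a_*/|y| .
\]
So $y$ makes an acute angle of at least $\psi_0+\beta$ with the axis of $\mathcal C$. By \eqref{frame},
\[
\varrho^2+(h'-h)^2=r^2\sin^2\beta\le|y|^2\sin^2\beta\le\dist(y,\mathcal C)^2\le R(a_*)^2+(h''-h)^2 .
\]
Since $|h''-h|\le|h'-h|$, we conclude that $\varrho\le R(a_*)$.

If $a_*^2>\kappa r_0^2$, there is no persistent sequence at all. Indeed, $R(a_*)=0$, so such a sequence would have $\varrho=0$ and hence $h'=h$. Then $y$ would lie in the interior of $\mathcal C$, although its angle with the axis is at least $\psi_0$.

Let $\Lambda$ be the set of admissible vectors with $\varrho>R(a_*)+\epsilon$ in case (ii), and the set of all admissible vectors in case (iii). These sets contain no persistent sequence, so $\sup_\Lambda W\le e^{-\delta N}$ for some $\delta>0$ and all large $n$. By Lemma~\ref{lem:KR} and Markov's inequality, with high probability no local minimiser has its spectrum in $\Lambda$. With high probability all local minimisers with $\varrho>0$ are admissible, so (ii) and (iii) follow.
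\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Scale so that $m_2=1$. Since $R(a)>0$, the angle between $z$ and $\gamma$ is $\psi_0+\beta_0$ with $\beta_0>0$, and $R(a)=\sin\beta_0$. Define orthonormal vectors $u,v$ by
\[
z=u\cos\beta_0-v\sin\beta_0,\qquad\gamma=u\cos\psi_0+v\sin\psi_0 .
\]
We first show that no persistent sequence has $u_n\to u$ in $L^2$. Such a sequence would have $\beta=\beta_0$ and $v_n\to v$. The vector $w$ of Lemma~\ref{lem:limit} would then be $w_\psi=u\cos\psi+v\sin\psi$.

For $0\le\psi\le\psi_0$, the vector $w_\psi$ is a nonnegative combination of $z$ and $\gamma$, with the coefficient of $\gamma$ bounded away from zero. With $c=\tan\psi$, the function $p$ is
\[
p_c=(1+c\,\Delta v/\Delta u)^{-1},
\]
and it is bounded by a constant times $1+\eta$. Hence $q(c)=\av p_c$ is finite, continuous and strictly convex on $[0,c_0]$. At $c=c_0$ we have $w_\psi=\gamma$, and \eqref{stein} gives
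\[
q(c_0)=\cos\psi_0\,\langle u,\gamma\rangle=\kappa,\qquad\av p_{c_0}^2=\kappa^2+\kappa\alpha\,\frac{D-a^2}{1-a^2}>\kappa .
\]
By \eqref{L2}, $c<c_0$. By \eqref{L3}, $q(c)=\kappa$, so $q<\kappa$ on $(c,c_0)$. Consider
\[
\Phi(c)=\tfrac12\KL(\kappa\|\cos^2\psi)-J(w_\psi)=\text{const}+\av\log(1+c\,\Delta v/\Delta u)-\alpha\log c .
\]
We have $\Phi(c_0)=0$, and therefore
\[
\Phi(c)=-\int_c^{c_0}\frac{\kappa-q(s)}s\,ds<0 .
\]
This contradicts \eqref{L1}.

By a diagonal argument and Lemma~\ref{lem:KR}, there is $\epsilon>0$ such that, with high probability, no local minimiser with $\varrho>0$ has $\lambda(X)/\|X\|$ within $\epsilon$ of $u$.

Let $X$ be a global minimiser. With high probability its residual is positive, and by Lemma~\ref{lem:gordon} the angle between $\lambda(X)$ and $\gamma$ is at most $\psi_0+o(1)$. If $\varrho(X)\le\sin\beta_0+\delta$, the angle between $\lambda(X)$ and $z$ is at most $\beta_0+O(\delta)+o(1)$. The spherical caps of radii $\psi_0$ and $\beta_0$ about $\gamma$ and $z$ meet only at $u$. Working in the span of $\gamma$, $z$ and $\lambda(X)$, we see that for small $\delta$ the vector $\lambda(X)/\|X\|$ would be within $\epsilon$ of $u$. This has just been excluded.
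\end{proof}

\section{Global Convergence}\label{sec:conv}

Write $X_j=A(x^j)$ for the LP iterates. The first step is deterministic.

\begin{lemma}\label{lem:loj}
The sequence $X_j$ converges. Its limit $X$ forms a stationary pair with some nearest point $Z\in\cO$.
\end{lemma}

\begin{proof}
The function $g(Z)=\frac12\dist(Z,\cA)^2$ is real analytic on the compact manifold $\cO$. Put $g_j=g(Z_j)$ and $d_j=\|X_{j+1}-X_j\|$. The gradient of $g$ at $Z_j$ is the tangential part of $Z_j-X_{j+1}$, whereas $Z_j-X_j$ is normal. With Pythagoras' theorem this gives
\[
\|\operatorname{grad}g(Z_j)\|\le d_j,\qquad g_j-g_{j+1}\ge\tfrac12d_{j+1}^2 .
\]
Let $g_\infty=\lim g_j$. The {\L}ojasiewicz inequality near the compact set $\{g=g_\infty\}$ gives $(g_j-g_\infty)^{1-\vartheta}\le Cd_j$ for some $\vartheta\in(0,1)$ and all large $j$. Put $\epsilon_j=(g_j-g_\infty)^\vartheta-(g_{j+1}-g_\infty)^\vartheta$. By concavity, $d_{j+1}^2\le C'd_j\epsilon_j$, so $2d_{j+1}\le d_j+C'\epsilon_j$. As $\sum\epsilon_j<\infty$, we have $\sum d_j<\infty$. Take for $Z$ any accumulation point of the $Z_j$.
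\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $T$ be the map $X_j\mapsto X_{j+1}$. It is smooth at matrices with simple spectrum, with derivative $(I-H)|_L$. By \eqref{hess}, $I-H$ is positive semidefinite, and by hypothesis its rank is at least $\ell$.

We first show that, almost surely, preimages of null sets under the iteration are null. Fix $x\neq0$ and condition on $X=A(x)$, which has simple spectrum almost surely. If $\sigma>0$, the conditional law of $L$ has a density, so $L\cap\ker(I-H)=0$ almost surely. By Fubini's theorem, $T$ is almost surely a local diffeomorphism at almost every point of $\cA$.

If $\sigma=0$, then $T$ is constant on rays, and we consider instead $T/\|T\|$ on the unit sphere of $L$. Conditionally, $L\cap X^\perp$ is uniform in $X^\perp$. So almost surely the derivative of $T$ has kernel $\R X$ and range $L\cap X^\perp$. Also $\langle T(X),X\rangle=\langle\lambda^*,\lambda(X)\rangle\ne0$ almost surely. Thus the map on the sphere is a local diffeomorphism almost everywhere. In both cases the assertion about null sets follows.

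Let $X$ be the limit given by Lemma~\ref{lem:loj}. If $\sigma>0$, then $0\notin\cA$ almost surely. If $\sigma=0$, then for almost every start $X_1\ne0$, and
\[
\varrho(X)^2\le\|Z_0\|^2-\|X_1\|^2<\varrho(0)^2 .
\]
So we may assume that $X\ne0$.

Suppose that $\varrho(X)>0$. By Lemmas~\ref{lem:ties} and~\ref{lem:KR}, $X$ has simple spectrum and $H|_L$ is nonsingular. Such stationary points are isolated, so there are at most countably many. If $H|_L\succ0$, then $X$ is a local minimiser. The derivative of $T$ has spectrum in $[0,1)$, so the convergence is linear.

Otherwise the derivative is symmetric and has an eigenvalue greater than one. If $\sigma=0$, the same holds for the map on the sphere. Consider two orbits that remain in a small neighbourhood of the fixed point. At each step their difference is multiplied by a matrix close to the derivative. If its expanding component were larger than its other component, it would remain so and would grow geometrically, which is impossible. The points whose orbits remain in the neighbourhood therefore lie on a Lipschitz graph of positive codimension. Taking preimages and a countable union, we see that the starts converging to such a point form a null set.

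Suppose finally that $\varrho(X)=0$, so $X$ is a global minimiser. The manifolds $\cA$ and $\cO$ are almost surely transversal. For $\sigma>0$ this is Sard's theorem applied to $P_{L^\perp}|_{\cO}$. For $\sigma=0$, write $L$ as the kernel of a Gaussian matrix $G$ and note that $(G,Z)\mapsto GZ$ is a submersion, since $0\notin\cO$. Alternating projections between two smooth manifolds converge R-linearly when started near a transversal intersection point \cite{LM}, and this completes the proof.
\end{proof}

\section{Examples}

The constants can be evaluated or bounded by hand for equally spaced eigenvalues.

\begin{example}
Let $\sigma=0$ and $\lambda_i^*=i/n$. By scaling, this is the problem of finding a matrix with eigenvalues $1,2,\dots,n$ in a random subspace. Here $z(s)=s$ and $m_2=1/3$. Integration by parts gives
\[
a=\frac1{12\pi^2}\int_{-2}^2(4-t^2)^2\,dt=\frac{128}{45\pi^2}.
\]
The semicircle density is at most $1/\pi$, so $\eta\le1/\pi$ and $D\le a/\pi<0.0918$. Thus \eqref{cond} holds for every $\alpha$, and Corollary~\ref{cor} applies with the critical value
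\[
\alpha_c=1-3\Bigl(\frac{128}{45\pi^2}\Bigr)^2=0.7508\ldots
\]
For $\alpha>\alpha_c$, with high probability LP finds an exact solution from almost every initial guess. For $\alpha<\alpha_c$, its limiting residual and the global minimum both tend in probability to $\sqrt{(1-\alpha)(1/3-a^2)}-a\sqrt\alpha>0$.
\end{example}

\begin{example}
Centre the same spectrum, so that $z(s)=s-1/2$ and $m_2=1/12$, while $a$ and $D$ are unchanged. Condition \eqref{cond} holds whenever $\alpha\sigma^2\ge0.0085$. For $\sigma=0$ it fails, but we still have $a_*^2\ge\pi a\,m_2$. By Theorem~\ref{thm:land}(iii), with high probability every local minimiser is an exact solution when $\alpha>1-\pi a$, and in particular when $\alpha\ge0.095$.
\end{example}

\section{Conclusion}

For Gaussian families with $\ell\sim\alpha n^2/2$ parameters and complete spectral data, Sections~\ref{sec:count} and~\ref{sec:opt} bounded the residual of every local minimiser of Problem~\ref{prob}. Under \eqref{cond} the bound agrees asymptotically with the global minimum. Section~\ref{sec:conv} showed that, if the prescribed eigenvalues are not too highly repeated, the unmodified LP method reaches such a point from almost every initial guess. In this setting, and outside the critical case, a positive final residual means with high probability that the family contains no exact solution.

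Several questions remain. The linear rate in Theorem~\ref{thm:conv} is asymptotic, and we have no bound on the number of iterations. When \eqref{cond} fails, Theorem~\ref{thm:sharp} shows that the optimal residual can exceed $R(a)$, but we have not determined it or shown that LP misses it. Our results also do not cover partial spectra, or structured families with few parameters such as the spin Hamiltonians of \cite{BWB}.

\end{document}
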